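# Calibration of extreme quantile estimators for Weibull tail-distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme quantile of order $p$ is exceeded with probability $p$. We ask how often its estimate is exceeded, for the family of estimators of Gardes and Girard. With the usual normalizing sequences, this probability can be of much larger order than $p$. We give a distribution-free normalizing sequence that makes it equivalent to $p$ uniformly over all $p\in(0,1/n)$, with no limit on the range of extrapolation. The condition on the number of order statistics is necessary and sufficient. We also study when such a guarantee is compatible with consistency. The answer depends on the sign of the bias function.

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of a sample from a distribution function $F$ on $(0,\infty)$, and let $X_{n+1}$ be an independent future observation from $F$. We consider Weibull tail-distributions of the following form.

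**(A.1)** $1-F=e^{-H}$, where the inverse $H^\leftarrow$ is continuously differentiable on $(0,\infty)$ and
$$x(\log H^\leftarrow)'(x)=\theta+b(x),$$
with $b(x)\to0$ as $x\to\infty$ and $0<\inf(\theta+b)\le\sup(\theta+b)<\infty$.

Here $\theta$ is the Weibull tail-coefficient and $b$ is the bias function, which vanishes for Weibull distributions. Let $2\le k<n$ and $0<p<1/n$, both possibly depending on $n$, and put
$$m=k-1,\qquad t_n=\log(n/k),\qquad \tau_n=\log(1/p)/t_n .$$
Gardes and Girard [7] estimate $\theta$ and the quantile $x_p=H^\leftarrow(\log(1/p))$ by
$$\hat\theta_n=\frac1{kT_n}\sum_{i=1}^{m}\log\frac{X_{n-i+1,n}}{X_{n-k+1,n}},\qquad \hat x_p=X_{n-k+1,n}\,\tau_n^{\hat\theta_n}.\tag{1}$$
They compare three normalizing sequences $(T_n)$ by the asymptotic mean-square error (AMSE) of $\hat\theta_n$. For that criterion, the best choice depends on the unknown function $b$.

We examine family (1) through the equation that defines a quantile. The *exceedance probability* of an estimator $\hat x$ is
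$$\pi_F(\hat x)=P(X_{n+1}>\hat x)=\mathbb E[1-F(\hat x)],$$
and $\hat x$ is *calibrated* if $\pi_F(\hat x)/p\to1$. Is there a sequence $(T_n)$, free of $F$, that makes $\hat x_p$ calibrated, and down to which level $p$? Note that $\pi_F$ is an average over samples. It may be dominated by rare samples, so asymptotic normality does not determine it.

Section 2 shows that such a sequence exists and that it works at all levels at once. In Section 3, we evaluate the three sequences of [7] and study the conflict between calibration and consistency. Examples are given in Section 4 and proofs in Section 5.

Later work on these tails, such as [5, 11, 15], concerns bias reduction and convergence in probability or in distribution. Calibration by a pivot is classical in parametric models, see [8], and we define our sequence in that way. McRobie [12] observed numerically that a predictor calibrated on generalized Pareto laws stays nearly calibrated for other laws. For Pareto-type tails, Hall, Peng and Tajvidi [10] study the effect of extrapolation on coverage, and [1, 13] build conservative conformal bounds from generalized Pareto fits. Closest in method, Gösgens, van Parys and Zwart [9] use logarithmic large deviations of the Hill estimator to rescale it optimally. To our knowledge, no earlier result gives a vanishing relative error, uniformly over all levels, for each distribution in a nonparametric class.

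## 2 Exceedance probability

Our sharp results require a differentiable form of the second-order condition of [7].

**(A.2)** $b$ is ultimately continuously differentiable, and $A(x)=xb'(x)/\theta$ has ultimately constant sign. The function $|A|$ is regularly varying with index $\rho\le0$, and is ultimately non-increasing if $\rho=0$.

By Karamata's theorem, $\theta A/b\to\rho$. In particular $A\to0$. We shall use the functions
$$K_\rho(\lambda)=\int_1^\lambda u^{\rho-1}du,\qquad G_\rho(y)=\frac1y\int_0^yK_\rho(e^u)\,du,\qquad I(s)=s-1-\log s .$$

Estimator (1) depends on $(p,T_n)$ only through $c=\log(\tau_n)/(kT_n)$, since it equals
$$\hat x_k(c)=X_{n-k+1,n}\prod_{i=1}^m\left(X_{n-i+1,n}/X_{n-k+1,n}\right)^c .$$
We write $\pi_F(c)$ for its exceedance probability. Let $Y_0,\dots,Y_m$ be independent standard exponential variables. For $t>0$, set
$$Z_i=\log(1+Y_i/t),\qquad \phi_t(y)=\int_0^y(\theta+b(te^u))\,du .$$

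**Proposition 1.** *Suppose (A.1) holds. Let $E^*$ be the $(k+1)$th largest of $n+1$ independent standard exponential variables. Then*
$$\pi_F(c)=\frac{k}{n+1}\,\mathbb E\,Q_F(c,E^*),\quad\text{where}\quad Q_F(c,t)=P\Big(\phi_t(Z_0)>c\sum_{i=1}^m\phi_t(Z_i)\Big).$$

For a Weibull distribution $\phi_t$ is linear, so $\pi_F$ and $Q_F$ do not depend on the parameters. We then denote them by $\pi_0$ and $Q$. The function $\pi_0$ decreases continuously from $k/(n+1)$ to $0$. We may therefore define $c^\star=c^\star(k,p)$, a normalizing sequence and an estimator by
$$\pi_0(c^\star)=p,\qquad T_n^\star=\frac{\log\tau_n}{kc^\star},\qquad \hat x_p^\star=\hat x_k(c^\star).$$
The sequence $T_n^\star$ depends only on $(n,k,p)$.

To expand $\pi_F$, put $v=cm/t$ and
$$J(c,t)=\min_{0<s\le1}\{t(e^{vs}-1)+mI(s)\}.$$
Let $s$ be the minimizer and $z=vs$. The first-order condition reads
$$D:=tze^z=m(1-s).\tag{2}$$
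We write $J_n,z_n,D_n$ for the values at $(c_n,t_n)$.

**Theorem 1.** *Suppose $k\to\infty$, $k/n\to0$ and $z_n=O(\log t_n)$.*

*i) We have $\log\pi_0(c_n)=-t_n-J_n+O(1+D_n/t_n+D_n/\sqrt k)$.*

*ii) Suppose also that (A.1) and (A.2) hold, that $D_n\to\infty$, and that $z_n=O(1)$ if $\rho=0$. Then*
$$\log\frac{\pi_F(c_n)}{\pi_0(c_n)}=(1+o(1))\,D_n\,A(t_n)\,G_\rho(z_n)+o(1).$$

The important point is that $D_n<k$, however large $c_n$ is. A very high estimate is exceeded mainly on samples whose upper spacings are unusually small, and $X_{n+1}$ need not then lie far in the tail. The effect of model error therefore saturates as $p\to0$. This gives our main result.

**Theorem 2.** *Suppose (A.1) and (A.2) hold, $k\to\infty$ and $\limsup\log k/\log n<1$.*

*i) The uniform calibration property*
$$\sup_{0<p<1/n}\left|\frac{\pi_F(\hat x_p^\star)}{p}-1\right|\to0\tag{3}$$
*holds if and only if*
$$k\min(1,k/t_n)\,A(t_n)\to0.\tag{4}$$

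*ii) If $k=o(t_n)$ then, uniformly in $0<p<1/n$,*
$$\log\frac{\pi_F(\hat x_p^\star)}p=(1+o(1))\frac{k^2A(t_n)}{2t_n}\left(1-(np/k)^{1/k}\right)^2+o(1).$$

*iii) If $k=o(\sqrt{t_n})$, then (3) remains true when $c^\star$ is replaced by $(k/(np))^{1/(k-1)}-1$.*

Any $k\to\infty$ with $k=O(\sqrt{\log n})$ satisfies (4) for every distribution in the class, including those with $\rho=0$. Some global assumption, such as the bounds in (A.1), is needed for (3). Indeed, if $F$ has an atom, the whole sample is tied with positive probability, and $\pi_F(\hat x_p^\star)$ does not tend to $0$ with $p$.

## 3 Comparison of the normalizing sequences

Except in Theorem 5, we assume throughout this section that
$$k\to\infty,\qquad k/n\to0,\qquad \tau_n\to\tau\in(1,\infty).\tag{5}$$
For $0\le\kappa<\infty$, let
$$j_\kappa(v)=\inf_{0<s\le1}\{e^{vs}+\kappa I(s)\},$$
and let $j_\infty(v)=e^v$.

### 3.1 The usual sequences

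Let $\mu_0(t)=\mathbb E\log(1+Y_0/t)$. The three sequences of [7] are
$$T_n^{(1)}=\mu_0(t_n),\qquad T_n^{(2)}=\frac1k\sum_{i=1}^k\log\Big(1+\frac{\log(k/i)}{t_n}\Big),\qquad T_n^{(3)}=\frac1{t_n}.$$
Put $a_n=\mu_0(t_n)/T_n-1$. By [7, Lemma 3], all three satisfy $t_nT_n\to1$, with $a_n^{(1)}=0$ and $a_n^{(3)}\sim-1/t_n$. Moreover, $a_n^{(2)}\sim\log(k)/(2k)$ when $\log k/\log n\to0$.

**Theorem 3.** *Suppose (A.1) and (5) hold, $t_nT_n\to1$ and $k/t_n\to\kappa\in[0,\infty]$.*

*i) We have $t_n^{-1}\log(1/\pi_F(\hat x_p))\to j_\kappa(\log\tau)$. This limit is smaller than $\tau$ if $\kappa<\infty$, and equals $1$ if $\kappa=0$.*

*ii) Suppose $\kappa=\infty$, and that either (A.2) holds or $b\equiv0$, in which case $A\equiv0$. With $\Lambda_n=t_n\tau\log\tau$,*
$$\log\frac{\pi_F(\hat x_p)}p=(1+o(1))\frac{\Lambda_n^2}{2k}-(1+o(1))\Lambda_na_n+(1+o(1))\Lambda_nA(t_n)G_\rho(\log\tau)+o(1).$$

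The three terms come from the variance, the normalization and the model error. Let $\pi^{(i)}$ be the exceedance probability associated with $T_n^{(i)}$. The limit theorems of [7] all require $\sqrt k\,b(t_n)=O(1)$, which motivates the next statement.

**Corollary 1.** *Suppose (A.1) and (5) hold and $\log k/\log n\to0$.*

*i) If (A.2) holds, $x|b(x)|\to\infty$ and $\sqrt k\,b(t_n)=O(1)$, then*
$$\pi^{(3)}>\pi^{(1)}>\pi^{(2)}\quad\text{and}\quad\pi^{(2)}/p\to\infty .$$
*If moreover $\rho>-1/2$, then $\pi^{(i)}=n^{-1+o(1)}$ for $i=1,2,3$, whatever $\tau$ is.*

*ii) If $b\equiv0$ and $t_n^2/k\to\nu<\infty$, then $\pi^{(1)}/p$ and $\pi^{(2)}/p$ tend to $\exp(\nu(\tau\log\tau)^2/2)$, and $\pi^{(3)}/\pi^{(1)}\to\tau^\tau$.*

Thus, when $\rho>-1/2$, an asymptotically normal estimator of the quantile of order $n^{-\tau}$ is exceeded as often as the sample maximum, on the logarithmic scale.

### 3.2 Calibration and consistency

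We call $\hat x$ *consistent* if $\hat x/x_p\to1$ in probability. For $0<\kappa<\infty$, define
$$v_\kappa=\sup\left\{s^{-1}\log(\tau-\kappa I(s)):\ 0<s\le1,\ \kappa I(s)<\tau\right\}\in(\log\tau,\infty),$$
and set $v_0=\infty$ and $v_\infty=\log\tau$.

**Theorem 4.** *Suppose (5) holds and $k/t_n\to\kappa\in[0,\infty]$.*

*i) Under (A.1), $\hat x_p^\star/x_p\to(e^{v_\kappa}/\tau)^\theta$ in probability. In particular, $\hat x_p^\star$ is consistent if and only if $\kappa=\infty$.*

*ii) Let $\kappa<\infty$. Let $\tilde x$ be any function of the $k$ largest observations such that $\pi_F(\tilde x)\le p$ for all Weibull distributions $F$. Then, under each Weibull distribution and for each $v<v_\kappa$,*
$$P\big(\tilde x/x_p\le(e^v/\tau)^\theta\big)\to0 .$$

The inflation caused by $T_n^\star$ is therefore the smallest possible, even outside family (1). Part ii) is an analogue for prediction of [9, Theorem 2].

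By Theorem 3 i), a member of (1) that is consistent and calibrated for Weibull distributions must have $k/t_n\to\infty$. By Theorem 1 ii), it is then calibrated for a distribution satisfying (A.2) only if $t_nA(t_n)\to0$. The last theorem describes what general estimators can achieve.

**Theorem 5.**

*i) Suppose (A.1) holds and $b$ is non-increasing on $(0,\infty)$, hence non-negative. Then, for all $2\le k<n$ and $0<p<1/n$,*
$$P\big(X_{n+1}>\max(\hat x_p^\star,X_{n,n})\big)\le p .$$
*This estimator is consistent if (5) holds and $k/t_n\to\infty$.*

*ii) Let $\mathcal C$ be the class of distributions satisfying (A.1) with $b$ negative and non-decreasing and $|b|$ slowly varying. Let $p=n^{-\tau}$ with $\tau>1$, and let $1\le\omega_n=n^{o(1)}$. For any estimator $\tilde x$ that is consistent on $\mathcal C$, there is $F\in\mathcal C$ such that $\pi_F(\tilde x)\ge\omega_np$ for infinitely many $n$.*

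*iii) Let $\varepsilon_n=1/\log\log n$, $k_1=\lceil1/\varepsilon_n\rceil$, $k_2=\lfloor\sqrt n\rfloor$ and*
$$\check x_p=\min\Big\{\hat x_{k_1}\big(c^\star(k_1,p)\big),\ \hat x_{k_2}\big((1+\varepsilon_n)\,c^\star(k_2,\varepsilon_np)\big)\Big\}.$$
*Suppose (A.1) holds and $b(x)=O(x^{-\eta})$ for some $\eta>0$. Then $\check x_p$ satisfies (3), and it is consistent whenever $\log(1/p)=O(\log n)$.*

In [7], the sign of $b$ governs which estimator has the smallest AMSE. For monotone $b$, it here decides whether a consistent estimator can be safe at all. Part iii) shows that the obstruction disappears when $\rho<0$. It is an existence result: the second term of the minimum gives the accuracy, while the first produces the exceedances, on rare samples.

## 4 Examples

We illustrate the results analytically, without simulations.

**Gamma distribution** $\Gamma(a,1)$, $a\ne1$. Here $\theta=1$ and $b(x)\sim(1-a)\log(x)/x$, see [7]. We have $(H^\leftarrow)'=R(H^\leftarrow)$, where $R(y)=\int_0^\infty(1+u/y)^{a-1}e^{-u}du$ satisfies $R'(y)=O(y^{-2})$. Differentiating $\log(1+b)$ gives $xb'/(1+b)=-b+O(1/x)$. Hence (A.2) holds with $\rho=-1$ and $A(x)\sim(a-1)\log(x)/x$.

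The function $b$ is monotone. To see this, fix $\lambda,\gamma>0$. The derivative of $1-F(y)-\exp(-\lambda y^\gamma)$ vanishes only where $(a-\gamma)\log y-y+\lambda y^\gamma$ takes a given value. This happens at most three times, because $a-\gamma-y+\lambda\gamma y^\gamma$ has at most two positive zeros. By Rolle's theorem, the graph of $w\mapsto\log H(e^w)$ then meets each line at most twice, so this function is convex or concave. Its slope $1/(1+b)$ runs from $a$ to $1$. Thus (A.1) holds, and $b$ is decreasing when $a<1$.

It follows that, under the conditions on $k$ in Theorem 2, property (3) is equivalent to
$$k=o\big(\log n/\sqrt{\log\log n}\big).$$
If instead (5) holds and $k/t_n\to\infty$, Theorem 1 ii) gives
$$\pi_F(\hat x_p^\star)/p=t_n^{(a-1)(\tau\log\tau-\tau+1)+o(1)}.$$
For $a<1$, the finite-sample bound of Theorem 5 i) applies. In that case, Corollary 1 i) ranks the three usual sequences in the order opposite to their AMSE ranking in [7].

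**Absolute Gaussian distribution** $|\mathcal N(0,\sigma^2)|$. The maps $x\mapsto\lambda x^\gamma$ leave $A$ and $\pi_F(c)$ unchanged. The conclusions are therefore those for $a=1/2$.

**Weibull distribution.** Here $\hat x_p^\star$ is exactly calibrated. For $p=n^{-2}$ and $k\sim\log n$, we have $j_1(\log2)\approx1.61$ and $e^{v_1}/2\approx1.93$. The usual estimators are thus exceeded with probability about $n^{-1.61}$. Any valid bound based on the same order statistics must overestimate $x_p$ by a factor of about $1.93^\theta$ or more.

## 5 Proofs

We write $S=Z_1+\dots+Z_m$ and $h(y)=t(e^y-1)$. Then $P(Z_0>y)=e^{-h(y)}$, so that
$$Q(c,t)=\mathbb E\,e^{-h(cS)}.$$
The letters $C$ and $\eta$ denote positive constants that may change from line to line.

Let $M(t)=\sup_{x\ge t}(\theta+b(x))/\inf_{x\ge t}(\theta+b(x))$. Under (A.1), $M$ is bounded, non-increasing and tends to $1$, and
$$Q(cM(t),t)\le Q_F(c,t)\le Q(c/M(t),t).\tag{6}$$

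### 5.1 Preliminary lemmas

The lemmas are proved in the appendix. The first one collects properties of the quantities in (2).

**Lemma 1.** *For all $c,t>0$:*

*i) $\partial J/\partial\log c=D$ and $-D\le\partial J/\partial\log t\le0$. The map $c\mapsto D$ is an increasing bijection from $(0,\infty)$ onto $(0,m)$.*

*ii) $D/(1+z)\le h(z)\le D$. In particular, $z\le\log(1+D/t)$.*

*iii) If $|\log(c'/c)|+|\log(t'/t)|\le\varepsilon/(1+z)$ with $\varepsilon\le1$, then the values at $(c',t')$ satisfy $z'/z=1+O(\varepsilon)$ and $D'/D=1+O(\varepsilon)$, with absolute constants.*

The next two lemmas concern the Weibull case.

**Lemma 2.** *For all $c,t>0$ and $w\ge0$:*

*i) $\mathbb E\,e^{-wZ_1}\le(1+w/(t+1))^{-1}$.*

*ii) $Q(c,t)\le\exp(-J(ct/(t+1),t))$ and, with $C$ absolute,*
$$-C-D/\sqrt m\le\log Q(c,t)+J(c,t)\le D/t .$$

*iii) If $t\ge1$, then $u\mapsto\log Q(e^u,t)$ is concave and $m$-Lipschitz.*

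**Lemma 3.** *Let $m,c,t$ vary so that $t\to\infty$, $D\to\infty$ and $z=O(\log t)$. Then*
$$1+D/t+D/\sqrt m=o(D/(1+z)).\tag{7}$$
*If moreover $u(1+z)\to0$, then $\log Q(ce^u,t)-\log Q(c,t)=-(1+o(1))Du$.*

The main step is the comparison of $Q_F$ with $Q$.

**Lemma 4.** *Suppose (A.1) and (A.2) hold. Let $m,c,t$ be as in Lemma 3, with $z=O(1)$ if $\rho=0$. Then*
$$\log\frac{Q_F(c,t)}{Q(c,t)}=(1+o(1))\,D\,A(t)\,G_\rho(z)+o(1).$$

Finally, atypical thresholds are negligible at every level.

**Lemma 5.** *Suppose (A.1) holds, $k\to\infty$ and $k/n\to0$. For $n$ large enough and all $c>0$,*
$$\mathbb E\big[Q_F(c,E^*)\,\mathbf 1\{|E^*-t_n|>1\}\big]\le e^{-k/8}\,\mathbb E\,Q(c,E^*).$$

Lemma 5 applies in particular to $Q_F=Q$. Together with (6), it gives
$$(1-e^{-k/8})\,\pi_0(cM_n)\le\pi_F(c)\le\pi_0(c/M_n)+e^{-k/8}\pi_0(c),\qquad M_n=M(t_n-1).\tag{8}$$

### 5.2 Proofs of the main results

**Proof of Proposition 1.** Write $X_i=H^\leftarrow(E_i)$, with $E_i$ standard exponential. Given $E_{n-k+1,n}=t$, the $m$ larger variables are distributed as $t+Y_1,\dots,t+Y_m$, up to order. An exceedance requires $E_{n+1}>t$. This has probability $e^{-t}$, and $E_{n+1}$ is then distributed as $t+Y_0$. Moreover,
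$$\log H^\leftarrow(t+Y_i)-\log H^\leftarrow(t)=\phi_t(Z_i).$$
Finally, $e^{-t}$ times the density of $E_{n-k+1,n}$ equals $k/(n+1)$ times
$$\frac{(n+1)!}{k!\,(n-k)!}\,e^{-(k+1)t}(1-e^{-t})^{n-k},\tag{9}$$
which is the density of $E^*$. ∎

**Proof of Theorem 1.** By Lemma 1 iii), $z(c_n,t)\sim z_n$ and $D(c_n,t)\sim D_n$ uniformly in $|t-t_n|\le1$. By Lemma 1 i), $J(c_n,t)=J_n+O(D_n/t_n)$ on this interval. Since $P(|E^*-t_n|\le1)\to1$, part i) follows from Proposition 1, Lemma 2 ii) and Lemma 5.

Let $\Delta_n=D_nA(t_n)G_\rho(z_n)$. Lemma 4 applies to every sequence $t$ with $|t-t_n|\le1$. Hence $\log(Q_F/Q)=(1+o(1))\Delta_n+o(1)$ uniformly on this interval. By Lemma 5,
$$\pi_F(c_n)/\pi_0(c_n)=e^{(1+o(1))\Delta_n+o(1)}+O(e^{-k/8}).$$
Since $D_n<k$, we have $\Delta_n=o(k)$. The last term is thus negligible, which proves ii). ∎

**Proof of Theorem 2.** We first note that $\pi_0(c_n)=O(1/n)$ implies $D_n\to\infty$. Indeed, along a subsequence where $D_n$ is bounded, $z_n\to0$ and $J_n\le D_n+mI(1-D_n/m)=O(1)$. Theorem 1 i) would then give $\pi_0(c_n)\ge\eta k/n$.

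Put $\Psi_n(x)=x\min(1,x/t_n)|A(t_n)|$. In the range of Theorem 1 ii), we have $G_\rho(z_n)\asymp\min(1,z_n)\asymp\min(1,D_n/t_n)$. Therefore
$$|\Delta_n|\asymp\Psi_n(D_n).\tag{10}$$

i) Suppose (4) holds, that is, $\Psi_n(k)\to0$. Then $k$ is at most a power of $t_n$, and $k=o(t_n)$ if $\rho=0$. Take any sequence $p_n<1/n$ and let $c_n=c^\star(k,p_n)$. Since $z_n\le\log(1+k/t_n)$, Theorem 1 ii) applies, and $|\Delta_n|\le C\Psi_n(k)\to0$. As $(p_n)$ is arbitrary, (3) follows.

Conversely, suppose $\Psi_n(k)\ge\eta$ along a subsequence. Fix $B\ge1$ and use Lemma 1 i) to choose $c_n$ with
$$D_n=\min(m/2,\ Bt_n^{1-2\rho}).$$
Theorem 1 applies, by Lemma 1 ii). Moreover,
$$\Psi_n(D_n)\ge\min\big(\Psi_n(k)/16,\ t_n^{1-2\rho}|A(t_n)|\big).$$
By (10), $\pi_F(c_n)/\pi_0(c_n)$ stays away from $1$ along the subsequence.

It remains to check that $p_n:=\pi_0(c_n)$ is below $1/n$. By Theorem 1 i), (7) and $J_n\ge D_n/(1+z_n)$,
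$$\log(np_n)\le\log k-(1+o(1))\frac{D_n}{1+\log(1+D_n/t_n)}.$$
The fraction ultimately exceeds $2\log k$ when $D_n=m/2$. It also does so in the other case if $B$ is large enough, because $\log k=O(t_n)$. Hence (3) fails.

ii) Take any $p_n<1/n$ and $c_n=c^\star(k,p_n)$. Now $z_n\to0$, so $h(z_n)\sim D_n$ and $\Delta_n\sim A(t_n)D_n^2/(2t_n)$. By (2) and Theorem 1 i),
$$\log\frac k{np_n}=J_n+o(D_n)=-m\log(1-D_n/m)+o(D_n)\sim-m\log(1-D_n/m).$$
The map $x\mapsto1-e^{-x}$ preserves equivalence of positive sequences. Hence $D_n\sim k(1-(np_n/k)^{1/k})$, which gives ii).

iii) Since $h(y)\ge ty$, Lemma 2 i) gives $(1+c)^mQ(c,t)\le(1+1/t)^m$. In the other direction, let $\Gamma=Y_1+\dots+Y_m$ and $g(x)=h(x/t)-x$, an increasing function. Using $S\le\Gamma/t$ and rescaling the Gamma integral,
$$(1+c)^mQ(c,t)\ge\mathbb E\,e^{-g(c\Gamma/(1+c))}\ge\mathbb E\,e^{-g(\Gamma)}.$$
Both bounds tend to $1$ when $m^2/t\to0$. By Lemma 5, $\pi_0(c)\sim(k/n)(1+c)^{-m}$ uniformly in $c$. For the stated value of $c$ this means $\pi_0(c)\sim p$, and the first part of the proof of i) applies. ∎

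**Proof of Theorem 3.** i) Suppose $c_nm/t_n\to v\in(0,\infty)$. Then $z_n=O(1)$, $D_n=O(t_n)$ and $1+J_n/t_n\to j_\kappa(v)$. Theorem 1 i) gives
$$t_n^{-1}\log(1/\pi_0(c_n))\to j_\kappa(v).\tag{11}$$
By (8), the same holds for $\pi_F$. In the present case $v=\log\tau$. The strict inequality for $\kappa<\infty$ follows from $I(1)=I'(1)=0$.

ii) Since $D_n=O(t_n)=o(m)$, we have $s\to1$, $z_n\to\log\tau$ and $D_n\sim\Lambda_n$. Theorem 1 ii) gives the term in $A$. The value of $c$ is $1+a_n$ times its value for $T_n^{(1)}$, so Lemmas 3 and 5 give the term in $a_n$.

It remains to treat $T_n^{(1)}$ for the standard exponential distribution. Then $x_p=\tau_nt_n$ and
$$v_n:=c_nm/t_n=\log\tau_n+O(1/t_n).$$
Passing to subsequences, we may assume that $t_n^2/k\to\nu\in[0,\infty]$.

Suppose $\nu=\infty$. By (2), $mI(s)\sim\Lambda_n^2/(2k)$ and $h(v_n)-h(z_n)\sim\Lambda_n^2/k$. Also $t_n+h(v_n)=\log(1/p)+O(1)$. Theorem 1 i) gives the result, since its error term is $O(t_n/\sqrt k)=o(t_n^2/k)$.

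Suppose $\nu<\infty$. Write $\pi_0/p=\mathbb E\,e^{-(\hat x_p-x_p)}$. By [7, Corollary 1], $\sqrt k(\hat x_p/x_p-1)/\log\tau_n$ converges in distribution to $\mathcal N(0,1)$. Hence $\hat x_p-x_p$ converges to $\mathcal N(0,\nu(\tau\log\tau)^2)$.

By Lemma 5, we may restrict the expectation to the event where $t=E_{n-k+1,n}$ satisfies $|t-t_n|\le1$. On this event,
$$\hat x_p-x_p\ge x_p\log(\hat x_p/x_p)=x_p(c_nS-\log\tau_n)+O(1).$$
By Lemma 2 i), the conditional second moment of $e^{-(\hat x_p-x_p)}$ is at most
$$C\exp\Big(2x_p\Big(\log\tau_n-\frac{c_nm}{t+1}\Big)+Cmc_n^2\Big)=O(1).$$
Uniform integrability yields $\pi_0/p\to\exp(\nu(\tau\log\tau)^2/2)$. ∎

**Proof of Corollary 1.** We have $T_n^{(2)}<T_n^{(1)}<T_n^{(3)}$. The first inequality compares a right Riemann sum of a decreasing function with its integral. The second follows from $\log(1+x)<x$. This orders the $\pi^{(i)}$.

For i), pass to a subsequence on which $k/t_n\to\kappa$. If $\kappa<\infty$, apply Theorem 3 i), noting that $\rho>-1/2$ forces $\kappa=0$. If $\kappa=\infty$, the assumptions give $t_n^2/k\to\infty$, $t_nA(t_n)=O(t_n/\sqrt k)$ and $t_na_n^{(2)}=o(t_n^2/k)$. The first term in Theorem 3 ii) then dominates.

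Part ii) follows by substituting the $a_n^{(i)}$ in Theorem 3 ii). ∎

**Proof of Theorem 4.** i) For $\kappa>0$, the function $j_\kappa$ is strictly increasing, and $j_\kappa(v)\ge\tau$ if and only if $v\ge v_\kappa$. Also $j_0\equiv1<\tau$. By (11) and the monotonicity of $\pi_0$, it follows that $c^\star m/t_n\to v_\kappa$.

As $t\to\infty$, $\phi_t(y)/y\to\theta$ uniformly in $y$. Moreover $Y_i-Y_i^2/(2t)\le tZ_i\le Y_i$. Hence, in probability,
$$\frac{t_n}m\sum_{i=1}^m\log\frac{X_{n-i+1,n}}{X_{n-k+1,n}}\to\theta,\qquad \log\frac{x_p}{X_{n-k+1,n}}\to\theta\log\tau.\tag{12}$$
This proves i).

ii) By a power transformation, we may take the standard exponential law $P_0$. Fix $v'\in(v,v_\kappa)$ and $s\in(0,1]$ with $e^{v's}+\kappa I(s)<\tau$. It suffices to show that $P_0(\Omega)\to0$, where $\Omega=\{\tilde x\le t_ne^{v'}\}$.

Let $P_1$ be the Weibull law with cumulative hazard $H_1(x)=t_n(x/t_n)^s$. Under $P_j$, the $k$ largest observations $x_1>\dots>x_k$ have density proportional to $F_j(x_k)^{n-k}\prod_i f_j(x_i)$, with the same constant for $j=0,1$. By concavity,
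$$\log\frac{f_1(x)}{f_0(x)}\ge\log s+(1-s)(1-1/t_n)(x-t_n).$$
Under $P_0$, we have $\sum_i(x_i-t_n)=k+o_P(k)$, and $(n-k)\log F_j(x_k)=-k+o_P(k)$ for $j=0,1$. The log-likelihood ratio is therefore at least $-kI(s)+o_P(k)$. For every $\varepsilon>0$,
$$e^{-\tau_nt_n}=p\ge P_1(\Omega)\,e^{-t_ne^{v's}}\ge(P_0(\Omega)-o(1))\,e^{-k(I(s)+\varepsilon)-t_ne^{v's}}.$$
For $\varepsilon$ small enough, this forces $P_0(\Omega)\to0$. ∎

**Proof of Theorem 5.** i) We use a convex ordering argument, as in the theory of tolerance limits for monotone failure rates [2]. In the representation of Proposition 1, the event considered is
$$Z_0>\max_{i\ge1}Z_i\quad\text{and}\quad\phi_t(Z_0)>c^\star\sum_{i=1}^m\phi_t(Z_i).$$
Since $\phi_t$ is concave and $\phi_t(0)=0$, the first inequality gives $\phi_t(Z_i)\ge Z_i\phi_t(Z_0)/Z_0$. The second then implies $Z_0>c^\star S$. The probability is thus at most $\pi_0(c^\star)=p$. Consistency follows from Theorem 4 i) and $X_{n,n}/x_p\le1+o_P(1)$.

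ii) Let $\chi(x)=\min(1,\max(x,0))$, and define
$$\vartheta_0(x)=2-1/\log(e+x),\qquad \vartheta_j(x)=\vartheta_{j-1}(x)+j^{-2}\chi(x-u_j).$$
Here $u_j=\tau^{1/3}\log n_j$, and the integers $n_j$ will be chosen so that $u_1\ge1$ and $u_{j+1}\ge2u_j+2$. Let $F_j$ be given by $\log H_j^\leftarrow(x)=\int_1^x\vartheta_j(u)\,du/u$. Let $F$ correspond in the same way to $\lim_j\vartheta_j$.

Each $F_j$ belongs to $\mathcal C$. So does $F$, whose bias function satisfies
$$-b(x)=1/\log(e+x)+\sum_jj^{-2}(1-\chi(x-u_j)).$$
Indeed, the sum is monotone, and for $u_j\le x<u_{j+1}$ its values at $x$ and $2x$ are both equivalent to $1/j$. It is therefore slowly varying.

Put $y_n=\tau\log n-\log(2\omega_n)$. Under $F_{j-1}$ we have $x_p\sim H_{j-1}^\leftarrow(y_n)$. By consistency, we can choose $n=n_j$ so large that
$$P_{F_{j-1}}\Big(\tilde x\le\tau^{1/(2j^2)}H_{j-1}^\leftarrow(y_n)\Big)\ge\frac34,\qquad ne^{-u_j}\le\frac14,\qquad y_n\ge\tau^{1/2}(u_j+1).$$
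The third condition gives $H^\leftarrow(y_n)\ge\tau^{1/(2j^2)}H_{j-1}^\leftarrow(y_n)$. Since $H^\leftarrow=H_{j-1}^\leftarrow$ on $(0,u_j]$, the second condition allows us to couple samples from $F$ and $F_{j-1}$ so that they coincide with probability at least $3/4$. Hence $P_F(\tilde x\le H^\leftarrow(y_n))\ge1/2$, and
$$\pi_F(\tilde x)\ge e^{-y_n}/2=\omega_np\qquad\text{for } n=n_j .$$

iii) We have $M(t)=1+O(t^{-\eta})$. For $k=k_1$, (6) and Lemma 2 iii) give $|\log(Q_F/Q)|\le k_1\log M_n\to0$, uniformly in $c>0$ and $|t-t_n|\le1$. By Lemma 5, the first term of the minimum satisfies (3).

For $k=k_2$, we ultimately have $M_n\le1+\varepsilon_n$. By (8), the second term is exceeded with probability at most $2\varepsilon_np$, for all $p$. The minimum is exceeded exactly when one of its terms is, so it satisfies (3).

For consistency, we may assume that $\log(1/p)/\log n\to\tau'\in[1,\infty)$. For $k_2$ and the level $\varepsilon_np$, condition (5) holds with $\tau=2\tau'$, and $\kappa=\infty$. Since $x_{\varepsilon_np}\sim x_p$, the proof of Theorem 4 i) shows that the second term is consistent. If $\tau'>1$, the ratio of the first term to $x_p$ tends to infinity, by Theorem 4 i). If $\tau'=1$, the first term is at least $X_{n-k_1+1,n}=x_p(1+o_P(1))$. In both cases the minimum is consistent. ∎

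## Appendix: proof of lemmas

**Proof of Lemma 1.** Differentiating at the minimizer gives $\partial J/\partial\log c=D$ and $\partial J/\partial\log t=h(z)-D$. Part ii) is the elementary inequality $ze^z/(1+z)\le e^z-1\le ze^z$. Since $ms=tz/c$, equation (2) can be written
$$z(e^z+1/c)=m/t,\qquad\text{and then}\qquad 1/s=1+ce^z.\tag{13}$$
Thus $z$ and $D$ increase continuously with $c$, and $D$ has limits $0$ and $m$. Implicit differentiation of (13) shows that $\log z$ is $1$-Lipschitz in each of $\log c$ and $\log t$. Part iii) follows, because $\log D=\log t+\log z+z$. ∎

**Proof of Lemma 2.** i) Let $L(w)=\mathbb E\,e^{-wZ_1}$. The density of $Z_1$ is $te^{y-h(y)}$. Integration by parts, Chebyshev's inequality for similarly ordered functions [14] and Jensen's inequality give
$$1-L(w)=\frac wtL(w+1)\ge\frac wtL(w)L(1)\ge\frac{w}{t+1}L(w).$$

ii) Let $c'=ct/(t+1)$, and let $z',s',D'$ be the values at $(c',t)$. By convexity, $h(y)\ge h(z')-D'+te^{z'}y$. By i) and (13),
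$$Q(c,t)\le e^{-h(z')+D'}(1+c'e^{z'})^{-m}=e^{-h(z')-mI(s')}=e^{-J(c',t)}.$$
Lemma 1 i) gives $J(c',t)\ge J(c,t)-D/t$.

For the lower bound, let $\Gamma=Y_1+\dots+Y_m$. Since $S\le\Gamma/t$, we have $Q(c,t)\ge e^{-h(z)}P(\Gamma\le ms)$. By rescaling,
$$P(\Gamma\le ms)=s^m\,\mathbb E\big[e^{(1-s)\Gamma}\mathbf 1\{\Gamma\le m\}\big]\ge e^{-mI(s)-D/\sqrt m}\,P(m-\sqrt m\le\Gamma\le m).$$
The last probability is bounded below, by the central limit theorem.

iii) Up to a constant, the log-density of $\log Z_i$ is
$$w-(t-1)e^w-t\sum_{j\ge2}e^{jw}/j!,$$
which is concave for $t\ge1$. The set $\{(u,w_0,\dots,w_m):w_0>u+\log\sum_{i\ge1}e^{w_i}\}$ is convex. Marginals of log-concave functions are log-concave [6], so $u\mapsto\log Q(e^u,t)$ is concave. It is also non-increasing. A slope below $-m$ would contradict the lower bound in ii) as $u\to\infty$, because $J$ is $m$-Lipschitz in $\log c$. ∎

**Proof of Lemma 3.** We have $(1+z)/t\to0$ and $D/\sqrt m\le\sqrt D$. Also $(1+z)^2/D\to0$, since $D=tze^z\to\infty$ and $t\to\infty$. This proves (7).

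Fix $\varepsilon\in(0,1)$ and let $a=\varepsilon/(2+2z)$. The function $f(u)=-\log Q(ce^u,t)$ is convex. By Lemma 1, Lemma 2 ii) and (7), we ultimately have
$$f(u)=J(c,t)+Du+O(\varepsilon Da),\qquad|u|\le2a .$$
Every chord slope of $f$ within $[-a,a]$ lies between its chord slopes on $[-2a,-a]$ and $[a,2a]$. Both equal $D(1+O(\varepsilon))$, and $\varepsilon$ is arbitrary. ∎

**Proof of Lemma 4.** Put $\delta=A(t)G_\rho(z)$, and note that $\delta(1+z)\to0$. Passing to subsequences, we may assume that one of two cases holds:

- (a) $z$ is bounded, and we set $q(y)=y^2/z$;
- (b) $z\to\infty$ and $\rho<0$, and we set $q(y)=y\min(y,1)$.

*Step 1: expansion of $\phi_t$.* Write $\phi_t(y)=(\theta+b(t))\,y\,(1+r_t(y))$, so that
$$r_t(y)=\frac{\theta}{\theta+b(t)}\,\frac1y\int_0^y\!\!\int_0^uA(te^w)\,dw\,du .$$
By the uniform convergence theorem and Potter's bounds [3, Section 1.5], $A(te^w)/A(t)\to e^{\rho w}$ locally uniformly, and also in $L^1(0,\infty)$ if $\rho<0$. Hence $r_t(y)\sim A(t)G_\rho(y)$ uniformly for bounded $y>0$, and uniformly for all $y>0$ if $\rho<0$. If $\rho=0$, the monotonicity of $|A|$ gives $|r_t(y)|\le C|A(t)|y$. In all cases,
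$$y\,|r_t(y)|\le C|\delta|\,q(y),\qquad y>0.\tag{14}$$

*Step 2: comparison on a good event.* Define $U$ by $\phi_t(U)=c\sum_{i=1}^m\phi_t(Z_i)$. Then $Q_F(c,t)=\mathbb E\,e^{-h(U)}$ and $1/M(t)\le U/(cS)\le M(t)$. Fix a small $\varepsilon>0$ and let
$$\mathcal G=\Big\{|cS/z-1|\le\varepsilon,\ \ \sum_{i=1}^mq(Z_i)\le\varepsilon z/c\Big\}.$$
On $\mathcal G$, we ultimately have $|U/z-1|\le2\varepsilon$. Since $G_\rho$ is increasing, concave and vanishes at $0$, it follows that $r_t(U)=\delta(1+O(\varepsilon))$. By (14),
$$U(1+r_t(U))=cS\,(1+O(\varepsilon|\delta|)).$$
Thus $c_-S\le U\le c_+S$ on $\mathcal G$, where $c_\pm=c\exp(-\delta\pm C\varepsilon|\delta|)$ and $C$ does not depend on $\varepsilon$. With $c'=\min(c_+,c/M(t))\sim c$, we obtain
$$Q(c_+,t)-\mathcal R\le Q_F(c,t)\le Q(c_-,t)+\mathcal R,\qquad \mathcal R=\mathbb E\big[e^{-h(c'S)}\mathbf 1_{\mathcal G^c}\big].\tag{15}$$

*Step 3: change of measure.* Let $w=te^zc'$. Let $\tilde P$ be the probability with density proportional to $e^{-wS}$ with respect to $P$. The tangent inequality at $z$ and Lemma 2 i) give
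$$\mathcal R\le e^{-h(z)+D}\,(1+w/(t+1))^{-m}\,\tilde P(\mathcal G^c).$$
By (13), $1+w/(t+1)=s^{-1}(1+o(1-s))$. Since $m(1-s)=D$,
$$\mathcal R\le e^{-J+o(D)}\,\tilde P(\mathcal G^c).\tag{16}$$

*Step 4: the bad event.* Let $\lambda=t+w-1$, so that $\lambda\sim t/s=mc/z$. Under $\tilde P$, the variables $V_i=\lambda Z_i$ are independent, with density proportional to
$$e^{-x}\exp\big(-t(e^{x/\lambda}-1-x/\lambda)\big),\qquad x>0 .$$
The second factor is decreasing in $x$, is at most $1$, and tends to $1$ pointwise. Hence $V_i$ is stochastically smaller than $Y_i$. Its density tends to $e^{-x}$ and is ultimately at most $2e^{-x}$, so its moment generating function converges on $(-\infty,1)$. As $cS/z\sim m^{-1}\sum V_i$, Chernoff's bound gives
$$\tilde P(|cS/z-1|>\varepsilon)\le e^{-\eta m}.$$

In case (b), failure of the second condition in $\mathcal G$ implies $\sum V_i\min(V_i/\lambda,1)>\varepsilon m/2$. By dominated convergence, $\tilde{\mathbb E}\exp\big(\tfrac12V_1\min(V_1/\lambda,1)\big)\to1$. This event therefore has probability at most $e^{-\eta m}$.

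In case (a), failure implies $\sum V_i^2>x$, where $x=\varepsilon z\lambda m/2\ge\eta Dm$. Write $Y_i=(N_{2i-1}^2+N_{2i}^2)/2$, with $N$ standard Gaussian in $\mathbb R^{2m}$. Then $\sum Y_i^2\le\|N\|_4^4$ and $\mathbb E\|N\|_4\le(6m)^{1/4}$. A $1$-Lipschitz function of $N$, such as $\|N\|_4$, exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ [4, Theorem 5.6]. Since $x/m\to\infty$,
$$\tilde P\Big(\sum V_i^2>x\Big)\le e^{-\sqrt x/8}\le e^{-\eta\sqrt{Dm}}.$$
As $m\ge D$, we have $\tilde P(\mathcal G^c)\le2e^{-\eta D}$ in both cases.

*Step 5: conclusion.* By Lemma 2 ii) and Lemma 3, $Q(c_\pm,t)=e^{-J+o(D)}$. Hence $\mathcal R=o(Q(c_\pm,t))$, by (16) and Step 4. Applying Lemma 3 to both sides of (15) gives
$$\log\frac{Q_F(c,t)}{Q(c,t)}=D\delta\,(1+O(\varepsilon))+o(1).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 5.** By Lemma 1 i) and Lemma 2 ii), $Q(c,t)\ge e^{-J(c,t_n)-o(k)}$ uniformly in $c>0$ and $|t-t_n|\le1$. The same lower bound therefore holds for $\mathbb E\,Q(c,E^*)$. By (6) and the same lemmas, for all $c,t>0$,
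$$Q_F(c,t)\le e^{-J(c,t_n)}\big[M(t)(1+1/t)\max(1,t/t_n)\big]^m .$$

Write $t=t_n+u$. The density (9) is at most $2k\,e^{k-(k+1)u}(1-e^{-t})^{n-k}$. We use $m$ of the factors $1-e^{-t}$ through the inequality
$$(1+1/t)(1-e^{-t})\le\min(2,1+1/t).$$
The remaining factors have product at most $\exp(-k(1-2k/n)e^{-u})$. Moreover,
$$\log\big[M(t)\min(2,1+1/t)\max(1,t/t_n)\big]=o(|u|)$$
uniformly in $|u|\ge1$. Indeed, the left-hand side is at most $o(1)+|u|/t_n$ for $t\ge t_n/2$, and it is bounded for $t<t_n/2$.

Consequently, for $|u|\ge1$, the product of $e^{J(c,t_n)}Q_F(c,t)$ and the density (9) is at most
$$2k\exp\Big(-k\big[e^{-u}-1+u+o(|u|+e^{-u})\big]\Big)\le2k\,e^{-k|u|/7}$$
for $n$ large enough. Here we used $e^{-u}-1+u\ge(|u|+e^{-u})/6$ for $|u|\ge1$. The integral over $|u|\ge1$ is at most $28e^{-k/7}$. Comparison with the lower bound on $\mathbb E\,Q(c,E^*)$ completes the proof. ∎
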